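# Dimension Three Is Critical for the Spectral Conjugate: Stability and Reach of Non-Holomorphic Filters on Periodic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral conjugate splits a directed Laplacian into commuting dissipative and transport parts, and gives rise to non-holomorphic graph filters. Their gain and reach have been analyzed on the directed cycle, whose Fourier basis is orthogonal. We study them on $\mathbb Z^d$-periodic directed graphs with an arbitrary strongly connected cell, where that basis can degenerate.

For $d\le3$ and an open set of edge weights of full measure, every $C^1$ kernel has a gain bounded independently of the size of the graph. The dimension is sharp. On the nearest-neighbor lattice with $d\ge4$, there is an open set of periodic weights for which the spectral conjugate grows at least like the cube root of the side length. In every dimension and for almost all weights, the transport filter on the infinite graph keeps the mean energy of an impulse between two constants for all time.

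For $d\le3$ and generic weights, we also identify the source of long-range reach. A smooth filter is not a norm limit of finite-range filters exactly when its kernel violates the Cauchy–Riemann equation at a defective frequency. Its impulse response then carries energy of order $R^{-2}$ beyond distance $R$. The proofs use amoebas and rational singularities of determinantal hypersurfaces.

## 1 Introduction

Spectral convolution on a directed graph is usually built from holomorphic functions of the shift (Koke & Cremers, 2024). Chan et al. (2026a) leave this class by applying $z\mapsto\bar z$ to the Laplacian $\mathbf L$. The resulting spectral conjugate $\mathbf L^\sharp$ gives a shift-invariant split into $\mathbf L^\circ=\frac12(\mathbf L+\mathbf L^\sharp)$ and $\mathbf L^\uparrow=\frac12(\mathbf L-\mathbf L^\sharp)$. The aim is to move information over long distances without attenuating it.

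Their energy and reach estimates are proved on the directed cycle. There $\mathbf L$ is normal and $\mathbf L^\sharp=\mathbf L^T$, so the new operator is an old one. On a non-normal graph, three questions remain. Does a fixed kernel have bounded gain as the graph grows? Does $e^{\beta\mathbf L^\uparrow}$ control the energy of a signal, and not only its Fourier coefficients? Does non-holomorphy itself produce reach?

We answer these questions for periodic graphs with generic weights. This class contains the cycle, grids with periodically varying flows, and crystal lattices. The starting point is an observation in the appendix of Chan et al. (2026a): interpolating $\bar z$ at two close eigenvalues is bounded but depends on their direction, and at three it is unbounded. We show that the first effect creates reach, that the second destroys stability, and that the dimension of the graph decides which can occur.

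**Contributions.** (1) For every strongly connected cell in dimension at most three, generic weights give size-independent bounds for all $C^1$ kernels. (2) In every higher dimension this fails on an open set of weights. (3) In every dimension, almost all weights give a Fourier basis that is well conditioned in mean square on the infinite graph. (4) For generic weights in dimension at most three, we characterize the smooth kernels that escape finite range and find the exact order of their tails.

## 2 Periodic Graphs, Filters, and Exceptional Points

### 2.1 Periodic directed graphs

A *cell* consists of nodes $\{1,\dots,m\}$ and a finite set $\mathcal E$ of edges $e=(a,b,\nu)$ with $\nu\in\mathbb Z^d$, none of the form $(a,a,0)$. **Throughout, the cell is strongly connected**: the directed graph on $\{1,\dots,m\}$ obtained by forgetting $\nu$ is strongly connected. Nothing else is assumed about the edges.

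For weights $w\in\mathbb R_{>0}^{\mathcal E}$, the Laplacian is
$$(\mathbf Lx)(a,\ell)=\sum_{e=(a,b,\nu)}w_e\big(x(a,\ell)-x(b,\ell+\nu)\big).$$
We write $\mathbf L$ for the infinite graph, $\ell\in\mathbb Z^d$, and $\mathbf L_n$ for the finite graph, $\ell\in(\mathbb Z/n\mathbb Z)^d$.

Let $j^2=-1$. The Fourier transform in $\ell$ reduces $\mathbf L$ to the $m\times m$ matrices
$$\mathbf L(k)=\operatorname{diag}(\deg w)-\mathbf W(e^{jk}),\qquad \mathbf W(\zeta)_{ab}=\sum_{e=(a,b,\nu)}w_e\zeta^\nu ,$$
where $k\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $(\deg w)_a=\sum_{e=(a,b,\nu)}w_e$. The matrix $\mathbf L_n$ is unitarily equivalent to the direct sum of the $\mathbf L(k)$ over the grid $k\in\frac{2\pi}n\mathbb Z^d$. By Gershgorin's theorem, all eigenvalues lie in the disc $\mathbb K=\{|z-\Lambda|\le\Lambda\}$, where $\Lambda$ is the largest degree.

### 2.2 Non-holomorphic filters

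Let $\partial,\bar\partial$ be the Wirtinger derivatives. A kernel $h$ acts on a Jordan block $\lambda\mathbf I+\mathbf N$ as $\sum_l\partial^lh(\lambda)\mathbf N^l/l!$ (Nevanlinna, 2018). The kernel $\bar z$ gives $\mathbf L^\sharp$, and $e^{j\beta\Im z}$ gives the *transport filter* $e^{\beta\mathbf L^\uparrow}$. Put $\|h\|_{C^1}=\max_{\mathbb K}(|h|+|\partial h|+|\bar\partial h|)$.

On the infinite graph, $h(\mathbf L)$ is the operator with symbol $h(\mathbf L(k))$. Its impulse response is
$$\mathbf H(\nu)=\int_{\mathbb T^d}h(\mathbf L(k))\,e^{jk\cdot\nu}\,dk,$$
with $dk$ normalized. We measure its mean energy and its tail by
$$\mathcal M(h)=\frac1m\sum_\nu\|\mathbf H(\nu)\|_F^2,\qquad \mathcal T_h(R)=\sum_{|\nu|>R}\|\mathbf H(\nu)\|_F^2 .$$
An operator has *finite range* if, for some $K$, it does not connect cells at distance greater than $K$. Every linear message-passing network of finite depth has finite range, even if it uses edges in both directions.

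### 2.3 What about colliding eigenvalues

Suppose that $\mathbf L(k_*)$ has an eigenvalue of algebraic multiplicity two. For $k$ near $k_*$, let $\mathbf\Pi$ be the Riesz projector onto the two nearby eigenvalues, and set
$$\mu=\tfrac12\operatorname{tr}(\mathbf L(k)\mathbf\Pi),\qquad \mathbf M=(\mathbf L(k)-\mu)\mathbf\Pi,\qquad \Delta=\tfrac12\operatorname{tr}\mathbf M^2 .$$
These are analytic in $k$, and the two eigenvalues are $\mu\pm s$ with $s^2=\Delta$. Linear interpolation gives
$$h(\mathbf L(k))\mathbf\Pi=h_0\mathbf\Pi+h_1\mathbf M,\qquad h_0=\frac{h(\mu+s)+h(\mu-s)}2,\qquad h_1=\frac12\int_{-1}^1(\partial h+u\,\bar\partial h)(\mu+ts)\,dt. \tag{1}$$
Here $u=\bar s/s=\bar\Delta/|\Delta|$, and $u=0$ where $\Delta=0$. The factor $u$ is bounded but discontinuous, and only a non-holomorphic kernel sees it.

**Definition 2.1 (Regular weights).** The weights are *regular* if no $\mathbf L(k)$ has an eigenvalue of multiplicity three or more, and at every double eigenvalue the real differential of $k\mapsto\Delta\in\mathbb C$ is onto. We then call $k_*$ an *exceptional point* and the double eigenvalue an *exceptional frequency*.

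At an exceptional point $\mathbf M\ne0$, since otherwise $\Delta$ would vanish to second order. The eigenvalue is therefore defective, and the eigenvectors become parallel as $k\to k_*$. Exceptional points have codimension two: they are absent for $d=1$, isolated for $d=2$, and lie on curves for $d=3$.

## 3 Theoretical Analysis

Constants may depend on the cell and the weights, but never on $n$, $R$ or $\beta$. All proofs are in Appendix A.

### 3.1 Worst-case gain

**Theorem 1 (Regularity is generic).** For every strongly connected cell with $d\le3$, the regular weights form an open subset of $\mathbb R_{>0}^{\mathcal E}$ whose complement has Lebesgue measure zero.

A triple eigenvalue imposes four real conditions on an arbitrary complex matrix, which suggests the threshold. That count does not prove the theorem. The weights are real, the edges may be very few, the diagonal is determined by the other entries, and $\mathbf L(0)$ is always a real matrix.

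The proof instead multiplies each $w_e$ by $e^{\gamma\cdot\nu}$. This uniform drift makes the momentum complex. The bad complex momenta form a set of real dimension at most $2d-4$. Their image in the $d$-dimensional space of drifts is negligible when $2d-4<d$.

**Theorem 2 (Stability for $d\le3$).** For regular weights there is a constant $C$ such that, for every $C^1$ kernel and every $n$,
$$\|h(\mathbf L_n)\|\le C\|h\|_{C^1},\qquad\|h(\mathbf L)\|\le C\|h\|_{C^1}.$$
Moreover, the impulse response of $h(\mathbf L_n)$ converges entrywise to $\mathbf H$.

In particular, $\mathbf L^\sharp$, $\mathbf L^\circ$, $\mathbf L^\uparrow$ and every fixed sum filter are bounded uniformly in the size. Any weights in dimension at most three can be brought into this regime by an arbitrarily small change, with no new edges.

**Theorem 3 (Instability for $d\ge4$).** Let $d\ge4$, and consider the nearest-neighbor lattice $\mathbb Z^d$ with weights periodic under $3\mathbb Z\times\mathbb Z^{d-1}$. There is a nonempty open set of positive weights, each with a frequency $\lambda_*$, for which the following holds. Every $C^2$ kernel with $\bar\partial h(\lambda_*)\neq0$ satisfies
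$$\|h(\mathbf L_n)\|\ge c_h\,n^{1/3}\qquad\text{for all large }n,$$
and $h(\mathbf L)$ is unbounded. This applies to $\mathbf L^\sharp$, $\mathbf L^\circ$, $\mathbf L^\uparrow$, and $e^{\beta\mathbf L^\uparrow}$ for each fixed $\beta\ne0$.

### 3.2 Transport without attenuation

The instability in Theorem 3 is caused by special inputs. For impulses, there is no critical dimension. Let $\mathbf P_\lambda(k)$ denote the spectral projectors of $\mathbf L(k)$.

**Theorem 4 (Mean-square stability in every dimension).** For every $d\ge1$, every strongly connected cell and almost all weights, $\mathbf L(k)$ has simple spectrum for almost all $k$, and
$$\kappa^2:=\frac1m\int_{\mathbb T^d}\Big(\sum_\lambda\|\mathbf P_\lambda(k)\|_F\Big)^2dk<\infty .$$
Consequently, every bounded Borel kernel satisfies $\mathcal M(h)\le\kappa^2\sup_{\mathbb K}|h|^2$, and
$$1\le\mathcal M\big(e^{j\beta\Im z}\big)\le\kappa^2\qquad\text{for all }\beta\in\mathbb R .$$

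The last line is a vertex-domain form of non-dissipative transport, valid for all time on non-normal graphs.

### 3.3 Receptive field reach

**Theorem 5 (Reach).** Let $d\le3$, let the weights be regular, and let $h$ be a $C^3$ kernel.

1. If $\bar\partial h\ne0$ at some exceptional frequency, there are $c_h,C_h>0$ with
$$c_hR^{-2}\le\mathcal T_h(R)\le C_hR^{-2}\qquad(R\ge1),$$
and $\|h(\mathbf L)-\mathbf B\|\ge c_h$ for every bounded finite-range operator $\mathbf B$.
2. If $\bar\partial h=0$ at every exceptional frequency, then $h(\mathbf L)$ is a norm limit of finite-range operators. If there are no exceptional points and $h$ is real-analytic, then $\mathbf H(\nu)$ decays exponentially.
3. If there is an exceptional point, then $\|e^{\beta\mathbf L^\uparrow}\|\asymp1+|\beta|$. Otherwise this norm is bounded in $\beta$.

Thus, when there is an exceptional point, the single operator $\mathbf L^\uparrow$ stays at a fixed distance from all linear message-passing networks, whatever their depth. On the cycle, the same operator has range one. For $d=2$ the mechanism is familiar from image processing: after linearizing $\Delta$, the factor $u$ in (1) is the symbol of a complex Riesz transform.

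## 4 Related Works

**Filters on directed graphs.** The diffusion–advection split and its filters are due to Chan et al. (2026a,b). Ill-conditioned directed Fourier bases are documented by Domingos & Moura (2020). Levie et al. (2021) treat diagonalizable shifts as normal operators in an adapted inner product, which degenerates at exceptional points. Banks et al. (2021) and Colbrook (2026) regularize arbitrary matrices by perturbation, with bounds that grow with the matrix size. Theorem 2 is restricted to periodic graphs, but it keeps the edge set and its constant does not grow.

**Exceptional points and periodic operators.** Codimension counts for multiple eigenvalues go back to Arnold (1971) and are standard in non-Hermitian band theory (Bergholtz et al., 2021). Gesztesy & Tkachenko (2009) study spectral singularities of one-dimensional periodic operators. Generic properties of periodic graph operators are studied by Do et al. (2020) and Faust & Liu (2026). The alternative between exponential and critical algebraic decay in Theorem 5 resembles the Wannier localization dichotomy of Monaco et al. (2018).

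**Borrowed tools.** The drift is the imaginary gauge field of Hatano & Nelson (1996). The image of a variety in the space of drifts is its amoeba (Gelfand et al., 1994), which Wang et al. (2024) use for non-Hermitian spectra. The finiteness argument in Lemma 7 is from Friedland (1977). Theorem 4 rests on a theorem of Bath et al. (2024). We know of no earlier application of these tools to non-holomorphic filters.

## 5 Examples

**Both reach regimes are robust.** Take the nearest-neighbor lattice with $d\in\{2,3\}$ and period two in the first coordinate. Give weight $\frac12$ to all edges in direction $+e_1$, weight $1$ to the edges in direction $+e_2$ in even layers, and weight $0$ to the rest. Then
$$\mathbf L(k)=\begin{pmatrix}\frac32-e^{jk_2}&-\frac12\\-\frac12e^{jk_1}&\frac12\end{pmatrix},\qquad 4\Delta=(1-e^{jk_2})^2+e^{jk_1}.$$
This vanishes at $k_1=k_2=\pi/3$, where its partial derivatives $je^{j\pi/3}$ and $-2j$ are independent over $\mathbb R$. The zero persists for nearby positive weights, so Theorem 5(1) applies to $\mathbf L^\sharp$ for almost all of them. If the edges in direction $+e_2$ are also given weight $0$, then $4\Delta=e^{jk_1}$, and nearby positive weights have no exceptional point.

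**Genericity cannot be dropped.** Let $d=1$ and $m=3$. Give weight $2$ to $(1,2,0)$ and $(2,3,0)$, and weight $1$ to $(3,1,0)$ and $(3,1,1)$. Then $\mathbf L(k)=2\mathbf I-\mathbf W$ with $\mathbf W^3=4(1+e^{jk})\mathbf I$. For $k\neq\pi$,
$$\mathbf W^\sharp=|4(1+e^{jk})|^{2/3}\,\mathbf W^{-1},$$
whose norm has order $|k-\pi|^{-1/3}$ near $\pi$.

## 6 Conclusion

On periodic graphs with generic weights, the behavior of non-holomorphic filters is governed by collisions of eigenvalues. Double collisions can appear from dimension two on. They leave smooth filters bounded and give them algebraic reach. Triple collisions can appear from dimension four on and make the same filters unbounded. Mean-square stability holds in every dimension.

**Outlooks and limitations.** All results require periodicity and a strongly connected cell. The constants are not uniform in the weights or the size of the cell. Theorem 4 concerns the infinite graph. We do not claim that the exponent $1/3$ is optimal, or that every cell with $d\ge4$ has unstable weights. The ratio kernel of Chan et al. (2026a) is singular at $z=0$, so it is covered only after a smooth cutoff near that frequency.

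## References

- V. I. Arnold. On matrices depending on parameters. *Russian Math. Surveys* 26, 1971.
- J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.* 74, 2021.
- D. Bath, M. Mustaţă, U. Walther. Singularities of square-free polynomials. arXiv:2412.11309, 2024.
- E. Bergholtz, J. Budich, F. Kunst. Exceptional topology of non-Hermitian systems. *Rev. Mod. Phys.* 93, 2021.
- C. H. M. Chan, F. Petruso, D. Van De Ville. TwinS-GCN: Spectral conjugate for spectral graph convolutional networks. arXiv:2609.32940, 2026a.
- C. H. M. Chan, A. Cionca, V. Škultéty, D. Van De Ville. Graph diffusion-advection operator for directed graph signal processing. arXiv:2606.16306, 2026b.
- M. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.
- N. Do, P. Kuchment, F. Sottile. Generic properties of dispersion relations for discrete periodic operators. *J. Math. Phys.* 61, 2020.
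- J. Domingos, J. Moura. Graph Fourier transform: a stable approximation. arXiv:2001.05042, 2020.
- M. Faust, W. Liu. Generic irreducibility of Bloch varieties for periodic graph operators. arXiv:2605.01212, 2026.
- S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.* 17, 1977.
- I. Gelfand, M. Kapranov, A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants.* 1994.
- F. Gesztesy, V. Tkachenko. A criterion for Hill operators to be spectral operators of scalar type. *J. Anal. Math.* 107, 2009.
- R. Hartshorne. *Algebraic Geometry.* 1977.
- N. Hatano, D. Nelson. Localization transitions in non-Hermitian quantum mechanics. *Phys. Rev. Lett.* 77, 1996.
- C. Koke, D. Cremers. HoloNets: Spectral convolutions do extend to directed graphs. *ICLR*, 2024.
- J. Kollár, S. Mori. *Birational Geometry of Algebraic Varieties.* 1998.
- R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.
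- D. Monaco, G. Panati, A. Pisante, S. Teufel. Optimal decay of Wannier functions in Chern and quantum Hall insulators. *Comm. Math. Phys.* 359, 2018.
- O. Nevanlinna, 2018. The non-holomorphic functional calculus, as cited and restated in Chan et al. (2026a).
- H.-Y. Wang, F. Song, Z. Wang. Amoeba formulation of non-Bloch band theory in arbitrary dimensions. *Phys. Rev. X* 14, 2024.

## A Proofs of Theorems

### A.1 Complex weights and drifts

**Starting notation.** We free the diagonal and let all parameters be complex. For $p=(q,w)\in\mathbb C^m\times\mathbb C^{\mathcal E}=\mathbb C^P$, put
$$\mathbf A(p)=\operatorname{diag}(q)-\mathbf W(1),\qquad F(p)=\det\mathbf A(p).$$
The group $(\mathbb C^*)^d$ acts linearly by $\zeta\cdot p=(q,(\zeta^\nu w_e)_e)$. Then $\mathbf A(\zeta\cdot p)=\operatorname{diag}(q)-\mathbf W(\zeta)$. We write $p-z$ for $(q-z\mathbf 1,w)$.

A statement holds for *general* $p$ if it holds outside a proper algebraic subset of $\mathbb C^P$. Such a subset meets $\mathbb R^P$ in a null set. We use generic smoothness: the critical values of a morphism from a smooth complex variety to $\mathbb C^P$ lie in a proper algebraic subset (Hartshorne, 1977, III.10).

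**Lemma 6 (The determinant).** The polynomial $F$ is irreducible and has degree at most one in each variable. The set $S=\{F=0,\ dF=0\}$ has codimension at least three in $\mathbb C^P$.

*Proof.* Each variable occurs in one entry of $\mathbf A$, which gives the degree bound.

Suppose that $F=F'F''$ with nonconstant factors. They are homogeneous and involve disjoint sets of variables. Since $F(q,0)=\prod_aq_a$, they split the variables $q_a$ into two nonempty classes. By strong connectivity, some simple cycle $\mathcal C$ of the cell meets both classes. Setting the weights outside $\mathcal C$ to zero gives
$$F=\Big(\prod_{a\in\mathcal C}q_a\pm\prod_{e\in\mathcal C}w_e\Big)\prod_{a\notin\mathcal C}q_a .$$
The binomial is irreducible, so it divides one of the two specialized factors. That factor then involves both classes, a contradiction.

Now suppose that $S$ has a component $S_0$ of codimension at most two. Let $x$ be a variable occurring in $F$, and write $F=xF_1+F_0$. By irreducibility, $F_0$ and $F_1$ have no common factor. Hence $\{F_0=F_1=0\}$ has pure codimension two, and since it contains $S$, the set $S_0$ is one of its components. So $S_0$ is invariant under translation in $x$. The same is clear for a variable not occurring in $F$. Thus $S_0=\mathbb C^P$, which is impossible. ∎

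**Lemma 7 (Bad parameters).** Let $\Sigma$ be the set of $p$ for which $\mathbf A(p)$ has an eigenvalue $z$ that either has multiplicity at least three or satisfies $p-z\in S$. Then $\Sigma$ is constructible and has codimension at least two.

*Proof.* The second condition defines the image of $S\times\mathbb C$, which has dimension at most $P-2$ by Lemma 6.

For the first condition, fix $w$ and map $q$ to the characteristic polynomial of $\mathbf A(q,w)$. Every connected component of the union of the Gershgorin discs contains an eigenvalue. Therefore $q$ is bounded on each fiber of this map. A bounded algebraic set is finite, so the fibers are finite. Monic polynomials with a triple root form a set of dimension $m-2$, or none if $m<3$. Its preimage thus has dimension at most $m-2$. ∎

**Lemma 8 (From drifts to Laplacians).** Let $\mathcal Q$ be a Borel property of matrix-valued functions on $\mathbb T^d$ that is preserved by constant diagonal similarities and real scalar shifts. Suppose that, for general $p$, the function
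$$k\mapsto\mathbf A(e^{\gamma+jk}\cdot p)$$
has $\mathcal Q$ for almost all $\gamma\in\mathbb R^d$. Then $k\mapsto\mathbf L(k)$ has $\mathcal Q$ for almost all positive weights.

*Proof.* Let $\mathcal B$ be the set of $p\in\mathbb R^m\times\mathbb R_{>0}^{\mathcal E}$ for which $k\mapsto\mathbf A(e^{jk}\cdot p)$ fails $\mathcal Q$. By hypothesis, $\{(p,\gamma):e^\gamma\cdot p\in\mathcal B\}$ is null. By Fubini's theorem, $e^{-\gamma}\cdot\mathcal B$ is null for some $\gamma$. Hence $\mathcal B$ is null.

Given positive weights $w$, a positive vector $\psi$ with $\psi_1=1$, and $t\in\mathbb R$, define
$$p=\big(\deg w+t\mathbf 1,\ (w_e\psi_a/\psi_b)_{e=(a,b,\nu)}\big).$$
Then $\mathbf A(e^{jk}\cdot p)=\mathbf\Psi\mathbf L(k)\mathbf\Psi^{-1}+t\mathbf I$, where $\mathbf\Psi=\operatorname{diag}\psi$.

The map $(w,\psi,t)\mapsto p$ is a diffeomorphism onto $\mathbb R^m\times\mathbb R_{>0}^{\mathcal E}$. Indeed, $\mathbf A(p)$ is irreducible with nonpositive off-diagonal entries. By Perron–Frobenius it has a unique normalized positive eigenvector $\psi$, with a simple eigenvalue $t$. These depend smoothly on $p$ and determine $w$.

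The preimage of $\mathcal B$ is therefore null. Membership in it depends only on $w$, which proves the lemma. ∎

### A.2 Proof of Theorem 1 (Regularity is generic)

**Openness.** A limit of pairs $(w,k)$ with a triple eigenvalue or a non-transversal double eigenvalue is again such a pair. Since $\mathbb T^d$ is compact, the irregular weights form a closed set. For the measure statement, we check the hypothesis of Lemma 8.

**Avoiding $\Sigma$.** The set $\{(p,\zeta):\zeta\cdot p\in\Sigma\}$ is isomorphic to $\Sigma\times(\mathbb C^*)^d$, so it has dimension at most $P+d-2$. For general $p$, its fiber has complex dimension at most $d-2$, and is empty if $d=1$.

That fiber is a finite union of manifolds of real dimension at most $2d-4<d$. Its image under $\operatorname{Log}\zeta=(\log|\zeta_i|)_i$ is therefore null in $\mathbb R^d$. For almost all $\gamma$, the torus $\{e^{\gamma+jk}\cdot p\}$ misses $\Sigma$.

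**Transversality.** Let $\mathcal X$ be the set of $(p,\zeta,z)$ such that $z$ is an eigenvalue of $\mathbf A(\zeta\cdot p)$ of multiplicity exactly two and $\zeta\cdot p-z\notin S$. Near a point of $\mathcal X$, the functions $\mu,\Delta$ of Section 2.3 are holomorphic in $(p,\zeta)$, and
$$F(\zeta\cdot p-z)=g\cdot\big((z-\mu)^2-\Delta\big)$$
with $g$ nonvanishing. Since $dF\ne0$ at that point, $d_p\Delta\neq0$. Hence $\mathcal X$ is a smooth variety, given locally by $z=\mu$ and $\Delta=0$.

A general $p$ is a regular value of the projection $\mathcal X\to\mathbb C^P$. This means that $d_\zeta\Delta\ne0$ at every point of the fiber $\mathcal X_p$, which is then a manifold.

By Sard's theorem, almost every $\gamma$ is a regular value of $\operatorname{Log}:\mathcal X_p\to\mathbb R^d$. Use the coordinates $\gamma+jk$ at a point above such a $\gamma$. Regularity says that for each $\dot\gamma$ there is a $\dot k$ with $d\Delta(\dot\gamma+j\dot k)=0$. Thus $d\Delta(\mathbb R^d)\subset d\Delta(j\mathbb R^d)$. These two spaces together span $\mathbb C$, so $d\Delta(j\mathbb R^d)=\mathbb C$. This is the transversality required in Definition 2.1. ∎

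### A.3 Proof of Theorem 2 (Stability)

Near any $k_0$, the symbol $h(\mathbf L(k))$ is a sum of terms $h(\lambda)\mathbf P_\lambda$, one for each simple eigenvalue of $\mathbf L(k_0)$, and terms (1), one for each double eigenvalue. The matrices $\mathbf P_\lambda,\mathbf\Pi,\mathbf M$ are continuous there. Since $\mathbb K$ is convex, $|h_0|$ and $|h_1|$ are at most $\|h\|_{C^1}$. Compactness of $\mathbb T^d$ gives
$$\sup_k\|h(\mathbf L(k))\|\le C\|h\|_{C^1},$$
which proves both bounds.

The symbol is continuous outside the exceptional points, which form a closed null set. It is therefore Riemann integrable. The impulse response of $h(\mathbf L_n)$ is a Riemann sum for $\mathbf H(\nu)$. ∎

### A.4 Proof of Theorem 3 (Instability)

**A transversal triple eigenvalue.** Let $\sigma>0$ solve $\sigma^2(1+\sigma)=1$. In the three layers $i=1,2,3$, give the edges in direction $+e_1$ the weights $\sigma,\sigma,1+\sigma$. In layer $i$, give the edges in direction $+e_{i+1}$ weight $1$. Give all other edges weight $0$ for now. With $\zeta_i=e^{jk_i}$,
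$$(1+\sigma)\mathbf I-\mathbf L(k)=\begin{pmatrix}\zeta_2&\sigma&0\\0&\zeta_3&\sigma\\(1+\sigma)\zeta_1&0&\zeta_4-1\end{pmatrix}.$$
The characteristic polynomial of this matrix is
$$\chi(z)=(z-\zeta_2)(z-\zeta_3)(z-\zeta_4+1)-\zeta_1.$$
Let $\omega=e^{2\pi j/3}$. At $(\zeta_1,\dots,\zeta_4)=(-1,1,\omega,-\omega)$ we have $\zeta_4-1=\omega^2$, so $\chi(z)=z^3$. The matrix has rank two there, so it is a single Jordan block.

Write $\chi=z^3+c_2z^2+c_1z+c_0$. For a cube root of unity $a$, we have $(z^3-1)/(z-a)=z^2+az+a^2$. Using this at the point above gives
$$dc_1=-j\,(dk_2+\omega^2dk_3-dk_4),\qquad dc_0=-j\,(dk_2+dk_3-\omega^2dk_4-dk_1).$$
If both vanish on a real vector, their real parts give $dk_3=dk_4=0$, and then $dk_2=dk_1=0$. Hence $(c_1,c_0)$ has real rank four.

Let $\mu=\frac13\operatorname{tr}\mathbf L(k)$ and $\mathbf Y=\mathbf L(k)-\mu\mathbf I$. Write the characteristic polynomial of $\mathbf Y$ as $y^3+b_1y+b_0$. At our point, $db_1=dc_1$ and $db_0=-dc_0$. By the implicit function theorem, all nearby positive weights have a point $k_*$ at which:

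- $b_1=b_0=0$;
- $(b_1,b_0)$ has real rank four;
- $\mathbf Y$ has rank two.

Let $\lambda_*=\mu(k_*)$.

**Growth.** Choose $v\in\mathbb R^d$ with $db_1(v)=0$ and $db_0(v)=1$ at $k_*$. Let $k$ be a grid point nearest to $k_*+(C/n)v$, where $C$ is a large constant. Then $|b_0|\asymp n^{-1}$ and $b_1=O(n^{-1})$. The eigenvalues of $\mathbf Y$ are therefore
$$y_i=\epsilon\,(\omega^i+o(1)),\qquad|\epsilon|=|b_0|^{1/3}\asymp n^{-1/3}.$$

By interpolation, $h(\mathbf L(k))$ is a quadratic polynomial in $\mathbf Y$ with leading coefficient
$$h_2=\sum_i\frac{h(\mu+y_i)}{\prod_{l\ne i}(y_i-y_l)}.$$
Expand $h(\mu+y)=h(\mu)+\partial h(\mu)y+\bar\partial h(\mu)\bar y+O(|y|^2)$. The first two terms contribute zero, and the remainder contributes $O(1)$. Hence
$$h_2=\bar\partial h(\mu)\,\frac{\bar\epsilon}{\epsilon^2}\,(1+o(1))+O(1),$$
so $|h_2|\asymp n^{1/3}$.

The matrices $\mathbf I,\mathbf Y,\mathbf Y^2$ are linearly independent at $k_*$, and so uniformly independent nearby. This gives $\|h(\mathbf L_n)\|\ge\|h(\mathbf L(k))\|\ge c|h_2|$.

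The symbol is continuous at these points $k$, since the spectrum there is simple. It is therefore not essentially bounded. Finally, the kernels $\bar z$, $\frac12(z\pm\bar z)$ and $e^{j\beta\Im z}$ with $\beta\ne0$ have nowhere vanishing $\bar\partial h$. ∎

### A.5 Proof of Theorem 4 (Mean-square stability)

We use two known results.

- **Bath et al. (2024).** An irreducible complex polynomial of degree at most one in each variable defines a hypersurface with rational singularities.
- **Extension of residues** (Kollár & Mori, 1998, §5.1). Suppose that a hypersurface $\{G=0\}$ in a smooth variety has rational singularities. Then the Poincaré residue of any regular top-degree form divided by $G$ pulls back to a regular form on every resolution.

Let $G(p,\zeta,z)=F(\zeta\cdot p-z)$, and let
$$\mathcal Z=\{G=0\}\subset\mathbb C^P\times(\mathbb C^*)^d\times\mathbb C.$$
The automorphism $(p,\zeta,z)\mapsto(\zeta\cdot p-z,\zeta,z)$ identifies $\mathcal Z$ with $\{F=0\}\times(\mathbb C^*)^d\times\mathbb C$. By Lemma 6 and the first result, $\mathcal Z$ has rational singularities.

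Take a proper resolution $\pi:\mathcal Y\to\mathcal Z$ that is an isomorphism over the smooth locus. On $\{\partial_zG\ne0\}$, the residue form is
$$\Omega=\frac{dp\wedge d\zeta}{\partial_zG},$$
up to sign, where $dp$ and $d\zeta$ are the coordinate volume forms. By the second result, $\pi^*\Omega$ is holomorphic on $\mathcal Y$.

Let $p$ be general. Then $p$ is a regular value of $\mathcal Y\to\mathbb C^P$. Dividing $\pi^*\Omega$ by $dp$ gives a holomorphic $d$-form $\Omega_p$ on the fiber $\mathcal Y_p$, equal to $\pm d\zeta/\partial_zG$ wherever $\partial_zG\ne0$. Also $\mathbf A(p)$ has simple spectrum. The discriminant of $\mathbf A(\zeta\cdot p)$ is thus a nonzero Laurent polynomial in $\zeta$, and the spectrum is simple almost everywhere on each torus $\operatorname{Log}\zeta=\gamma$.

Let $K\subset(\mathbb C^*)^d$ be compact. The eigenvalues are bounded over $K$ and $\pi$ is proper. Hence the part $\mathcal Y_{p,K}$ of $\mathcal Y_p$ lying over $K$ is compact, and
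$$\int_K\sum_\lambda\frac{d\mathrm{vol}(\zeta)}{|\partial_zG(p,\zeta,\lambda)|^2}\le C\int_{\mathcal Y_{p,K}}|\Omega_p\wedge\bar\Omega_p|<\infty .$$

At a simple eigenvalue,
$$\mathbf P_\lambda=-\frac{\operatorname{adj}(\mathbf A(\zeta\cdot p)-\lambda\mathbf I)}{\partial_zG},$$
and the numerator is bounded over $K$. Therefore $\sum_\lambda\|\mathbf P_\lambda\|_F^2$ is locally integrable in $\zeta=e^{\gamma+jk}$. By Fubini's theorem, it is integrable in $k$ for almost all $\gamma$. Lemma 8 now gives almost everywhere simple spectrum and $\kappa<\infty$ for almost all weights.

By Parseval's identity,
$$\mathcal M(h)=\frac1m\int\Big\|\sum_\lambda h(\lambda)\mathbf P_\lambda\Big\|_F^2\,dk\le\kappa^2\sup_{\mathbb K}|h|^2 .$$
Schur's inequality bounds the integrand from below by $\sum_\lambda|h(\lambda)|^2$. This equals $m$ for the transport kernel. ∎

### A.6 Proof of Theorem 5 (Reach)

Write $\widehat{\mathbf H}(k)=h(\mathbf L(k))$. In the first four steps, constants may depend on $h$.

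**Upper bound on the tail.** By a partition of unity, it suffices to treat a localized term of the decomposition in A.3. Terms from simple eigenvalues are $C^2$, so their tails are $O(R^{-4})$.

For a term (1), a local branch of $s=\sqrt\Delta$ satisfies $|\nabla^ls|\le C|\Delta|^{1/2-l}$, and $|\nabla^lu|\le C|\Delta|^{-l}$. The derivatives of the term of order $l\le2$ are therefore $O(|\Delta|^{-l})$.

Split the term with a smooth cutoff at $|\Delta|\asymp1/R$. Since $\Delta$ is a submersion, the inner part has squared $L^2$ norm $O(R^{-2})$. The second derivatives of the outer part have squared $L^2$ norm at most
$$C\int_{|\Delta|\ge1/R}|\Delta|^{-4}\,dk=O(R^2).$$
By Parseval's identity, $\mathcal T_h(R)\le CR^{-2}+CR^{-4}R^2$. Summing over dyadic shells also gives
$$\sum_{|\nu|\le R}|\nu|^4\|\mathbf H(\nu)\|_F^2\le CR^2. \tag{2}$$

**The discontinuity.** Let $k_*$ be an exceptional point with frequency $\mu_*$. Let $\mathbf\Pi_*$ and $\mathbf M_*\ne0$ be the values of $\mathbf\Pi$ and $\mathbf M$ there. The symbol is bounded, so (1) gives, as $k\to k_*$,
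$$\mathbf\Pi_*\widehat{\mathbf H}(k)=h(\mu_*)\mathbf\Pi_*+\big(\partial h(\mu_*)+u(k)\,\bar\partial h(\mu_*)\big)\mathbf M_*+o(1). \tag{3}$$
In every neighborhood of $k_*$, the function $u$ comes arbitrarily close to each point of the unit circle on a set of positive measure. Assume for the next two steps that $\bar\partial h(\mu_*)\ne0$.

**Lower bound on the tail.** Choose a unit vector $v$ with $d\Delta(v)\neq0$ at $k_*$. Fix a small neighborhood of $k_*$ and a small $\epsilon>0$. For small $t>0$, the points of this neighborhood with $0<|\Delta(k)|\le\epsilon t$ have measure at least $ct^2$. At these points,
$$\Delta(k\pm tv)=\pm t\,d\Delta_k(v)+O(\epsilon t+t^2),$$
so $|u(k+tv)+u(k-tv)|\le1$. The second difference of $u$ then has modulus at least one. By (3), that of $\widehat{\mathbf H}$ has norm at least $c$. Parseval's identity and (2) give
$$ct^2\le\int\big\|\widehat{\mathbf H}(k+tv)+\widehat{\mathbf H}(k-tv)-2\widehat{\mathbf H}(k)\big\|_F^2\,dk\le Ct^4R^2+16\,\mathcal T_h(R).$$
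Taking $t=\theta/R$ with a small constant $\theta$ yields $\mathcal T_h(R)\ge c'R^{-2}$.

**Distance from finite range.** Let $\mathbf B$ be bounded and of finite range. Average its translates over growing boxes and take a weak limit. The result is periodic, has finite range, and is no farther from $h(\mathbf L)$. Its symbol is a trigonometric polynomial, hence continuous at $k_*$. Comparing (3) as $u\to1$ and as $u\to-1$ gives
$$\|h(\mathbf L)-\mathbf B\|\ge\frac{|\bar\partial h(\mu_*)|\,\|\mathbf M_*\|}{\|\mathbf\Pi_*\|}.$$
This completes part 1.

**Part 2.** If $\bar\partial h$ vanishes at every exceptional frequency, then (1) shows that the symbol is continuous. Its Fejér means converge uniformly and define finite-range operators. If there are no exceptional points and $h$ is real-analytic, the symbol is real-analytic on $\mathbb T^d$. Its Fourier coefficients then decay exponentially.

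**Part 3.** For $h=e^{j\beta\Im z}$ we have $|h|=1$ and $\partial h=-\bar\partial h=\frac\beta2h$. Theorem 2 gives the upper bound $C(1+|\beta|)$.

If there is an exceptional point, fix $\beta$ and let $k\to k_*$ with $u\to-1$ in (3). This gives
$$\|e^{\beta\mathbf L^\uparrow}\|\ge\frac{\|\mathbf\Pi_*+\beta\mathbf M_*\|}{\|\mathbf\Pi_*\|}.$$
The norm is also at least one, since the eigenvalues of the symbol have modulus one. Together these give the lower bound $c(1+|\beta|)$.

If there is no exceptional point, the projectors $\mathbf P_\lambda(k)$ are uniformly bounded on $\mathbb T^d$, and so is $e^{\beta\mathbf L^\uparrow}$. ∎
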